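# The Price of Bandwise Sampling in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample allocation for multi-resolution signals is usually optimized over block diagonal encoders, which sample each band separately. We ask what this restriction costs when the bands are independent. For independent log-concave coefficients with variances $\sigma_i^2$, we prove that the mean squared errors $d_i$ left by any $m\times n$ encoder and any decoder satisfy $\sum_i\sqrt{d_i}/\sigma_i\ge n-m$. Equality holds for exponential coefficients sampled by weighted differences. The sample distortion function of the exponential source is therefore exactly $(1-\delta)^2$ at $\delta=1/2,2/3,3/4,\dots$, and no log-concave source of the same variance does better. The inequality yields a water-filling bound for unrestricted encoders. For log-concave bands, bandwise sampling can be strictly suboptimal, but it never needs more than twice the samples. For variances $i^{-\beta}$, the smallest asymptotic ratio of compressed sensing distortion to linear approximation distortion is exactly $2(\beta/(\beta+1))^\beta$. Two-state Gaussian mixtures behave differently. In a sparse limit we determine the sampling thresholds with and without the restriction, and their ratio can approach the number of bands, which is the largest value possible.

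## I. Introduction

In rate distortion theory, independent sources can be coded separately without loss, and only the division of the bits has to be decided. Guo and Davies [1] developed a counterpart for compressed sensing (CS). They defined the sample distortion (SD) function of an i.i.d. source, proved that it is convex, and divided samples between wavelet bands by reverse water-filling. For tractability they assumed a block diagonal encoder. Whether anything is lost by this assumption appears not to have been asked.

Answering the question requires control of the best linear encoder, about which little is known. Wu and Verdú [2] found the optimal phase transition, but they computed the optimal distortion explicitly only for the Gaussian source. The exact formulas of Reeves and Pfister [3] concern i.i.d. Gaussian matrices. The corresponding problem for Bernoulli sources and binary linear encoders was treated only recently, by Wu [4]. We know of no non-Gaussian density whose SD function has been determined at any sampling ratio $0<\delta<1$.

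Light-tailed sources are expected to gain little from CS. Gribonval, Cevher and Davies [5] showed this for Gaussian encoders with sparse decoders. For arbitrary encoders one has the entropy based bound (EBB) of [1]. Together with the sharp entropy inequality of Melbourne, Nayar and Roberto [6], it gives
$$D(\delta)\ge(1-\delta)\,(e/2\pi)^{1/(1-\delta)}\tag{1}$$
for log-concave sources of unit variance. This bound is exponentially small as $\delta\to1$.

For a single very sparse band with $k$ significant coefficients, the sample count $2k\log(n/k)/\log(1+\mathrm{SNR})$ is familiar from [7]–[9]. Jin, Kim and Rao [10] related support recovery with unequal amplitudes to the multiple access channel. These works do not compare joint and separate encoding of several bands.

### Main Contributions

Our main tool is a sharp inequality, valid in every dimension, for independent log-concave coefficients. Every encoder, however it mixes the coefficients, induces sampling ratios $\delta_i$ with $\sum_i\delta_i\le m$, and coefficient $i$ suffers distortion at least $\sigma_i^2(1-\delta_i)^2$. This replaces (1) by $(1-\delta)^2$, which is larger for every $\delta<1$. It also solves the unrestricted encoder design problem for a family of exponential models.

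We then answer the question about bandwise sampling. For log-concave bands there can be a strict loss, but it is at most a factor of two in samples, whatever the number of bands. For $L$ Gaussian mixture bands the factor can approach $L$, and the loss in distortion is unbounded. Both comparisons allow the best possible encoder and decoder inside each band.

The proof of the inequality uses Stein kernels [11] and the sign change arguments of total positivity [12], [13]. Stein kernels also underlie the sharp thin-shell inequality of Chen and Klartag [14], where exponentials are likewise extremal. The Gaussian mixture result combines the capacity argument of [7], [8] with multiple access decoding in the spirit of [10].

Section II gives the inequality and the SD function of the exponential source. Section III treats sample allocation for log-concave bands, Section IV treats Gaussian mixtures, and Section V concludes. The longer proofs are in the appendices.

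## II. Sample Distortion for Log-Concave Sources

### A. Definitions

Let $\mathbf x\in\mathbb R^n$ have independent components with variances $\sigma_i^2\in(0,\infty)$, partitioned into $L$ bands. For an encoder $\Phi\in\mathbb R^{m\times n}$, put
$$\hat{\mathbf x}=\mathbb E[\mathbf x\mid\Phi\mathbf x],\qquad d_i=\mathbb E(x_i-\hat x_i)^2 .$$
No decoder has smaller errors. Lipschitz decoders, as required in [1], come arbitrarily close, since they are dense in $L^2$.

**Definition 1.** $D^*(m)$ is the infimum of $\frac1n\sum_i d_i$ over encoders with at most $m$ rows. $D_{\rm band}(m)$ is the same infimum over encoders in which each row involves only one band. $D_{\rm lin}(m)$ is the distortion of linear approximation, which samples the $m$ components of largest variance and replaces the others by their means.

Splitting each row into its $L$ band parts loses no information. Hence
$$D_{\rm band}(Lm)\le D^*(m)\le D_{\rm band}(m)\le D_{\rm lin}(m).\tag{2}$$
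For an i.i.d. source of unit variance, the SD function $D(\delta)$ is the infimum of $D^*(m)$ over all $n$ and all $m\le\delta n$.

We will often view an encoder from a single coordinate. Delete redundant rows and fix $i$. If the $i$th column is zero, call $i$ *unobserved*. Otherwise, row operations bring $\Phi\mathbf x$ to the form
$$(x_i+W,\;U),\tag{3}$$
where the scalar $W$ and the vector $U$ are linear in the other components. If $W$ is a linear function of $U$, call $i$ *determined*. In the remaining case $(W,U)$ is a surjective linear image of the other components, and we call $i$ *partially observed*.

### B. SD Lower Bound

A density is log-concave if its logarithm is concave. Examples are the uniform density, the exponential density, and the generalized Gaussians with shape parameter at least 1.

**Theorem 1.** *If the $x_i$ are independent with log-concave densities, then for every $\Phi\in\mathbb R^{m\times n}$,*
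$$\sum_{i=1}^n\frac{\sqrt{d_i}}{\sigma_i}\ \ge\ n-m.\tag{4}$$
*In particular, every log-concave source of unit variance satisfies $(1-\delta)^2\le D(\delta)\le1-\delta$.*

For such an i.i.d. source, CS can at most double the signal-to-distortion ratio, in decibels, of linear approximation.

The theorem rests on a scalar inequality. Call a density $e^{-V}$ on $\mathbb R^d$ *regular* if $V$ is $C^2$ and $aI\preceq\nabla^2V\preceq bI$ for some $0<a\le b<\infty$.

**Lemma 1.** *Let $X$ and $W$ be independent with regular densities on $\mathbb R$. Put $Y=X+W$, $u(y)=\mathbb E[X\mid Y=y]$ and $\gamma=\mathbb E[1-u'(Y)]$. Then $0\le u'\le1$ and*
$$\mathbb E(X-u(Y))^2\ge\gamma^2\operatorname{Var}X .$$

The lemma is proved in Appendix A.

*Proof of Theorem 1.* First let all the densities be regular. Regularity is preserved by products, by conditioning on linear functionals, and by surjective linear maps. For the last of these, the lower Hessian bound follows from Prékopa's theorem [15] and the upper one from differentiating under the integral.

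The error $\mathbf e(\mathbf x)=\mathbf x-\hat{\mathbf x}$ is a $C^1$ function of $\mathbf x$. It takes values in $\ker\Phi$, and $\mathbf e(\mathbf x+\mathbf z)=\mathbf e(\mathbf x)+\mathbf z$ for $\mathbf z\in\ker\Phi$. Its Jacobian is therefore a projection onto $\ker\Phi$, possibly an oblique one. Taking the trace and writing $\gamma_i=\mathbb E[\partial e_i/\partial x_i]$ gives
$$\sum_i\gamma_i=n-\operatorname{rank}\Phi.\tag{5}$$

We claim that $d_i\ge\sigma_i^2\gamma_i^2$. An unobserved index has $\gamma_i=1$ and $d_i=\sigma_i^2$. A determined index has $\gamma_i=d_i=0$. For a partially observed index, condition on $U$ in (3). Then $W$ is regular and independent of $x_i$, and $\hat x_i=u_U(x_i+W)$, where $u_U$ is the function in Lemma 1. Since $W$ and $U$ do not involve $x_i$,
$$\partial e_i/\partial x_i=1-u_U'(x_i+W).$$
Lemma 1 and Jensen's inequality in $U$ prove the claim. Together with (5), it gives (4).

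For general log-concave densities, convolve each with $\mathcal N(0,\epsilon)$, multiply by $e^{-\epsilon x^2}$ and normalize. The resulting densities are regular and converge in $L^1((1+x^2)\,dx)$ as $\epsilon\to0$. The variances converge, and so does the risk of every fixed bounded estimator. Hence $\limsup d_i^{(\epsilon)}\le d_i$, and (4) passes to the limit.

The lower bound on $D(\delta)$ follows by Cauchy–Schwarz. Linear approximation gives the upper bound. ∎

### C. SD Function for the Exponential Source

Let $x_i=\sigma_iE_i$, where the $E_i$ are independent standard exponentials.

**Theorem 2.** *Let $\gamma_1,\dots,\gamma_n\in[0,1]$. Suppose that the indices with $\gamma_i>0$ can be split into groups, in each of which the $\gamma_i$ sum to 1. Then some encoder with $m=n-\sum_i\gamma_i$ rows has $d_i=\sigma_i^2\gamma_i^2$ for all $i$, and so attains equality in (4). In particular, the exponential source has*
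$$D(1-1/k)=1/k^2,\qquad k=1,2,3,\dots\tag{6}$$

*Proof.* Sample the components with $\gamma_i=0$ directly. In a group $I$, put $z_i=x_i/(\sigma_i\gamma_i)$ and measure the $|I|-1$ consecutive differences of the $z_i$. This is equivalent to observing $(z_i-z_{\min})_{i\in I}$.

The $z_i$ are exponential with rates $\gamma_i$. By memorylessness, $z_{\min}$ is independent of the observation and is exponential with rate $\sum_I\gamma_i=1$. Thus $\hat z_i=z_i-z_{\min}+1$, with error variance 1, and $d_i=\sigma_i^2\gamma_i^2$.

For (6), take $n=k$ and $\gamma_i=1/k$, and apply Theorem 1. ∎

The optimal encoder has at most two nonzero entries per row, and its decoder runs in linear time. At $\delta=1/2$ the true distortion is $0.25$, whereas the EBB gives $0.094$.

The SD function is convex [1, Theorem 2]. Interpolating (6) therefore gives $D(\delta)\le\frac98(1-\delta)^2$ for every $\delta$, because the $k$th chord exceeds the parabola by a factor of at most $(2k+1)^2/(4k(k+1))$. The parabola itself is not attained everywhere.

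**Proposition 1.** *Let the source be i.i.d. standard exponential and let $0<\delta<1/2$. Every sequence of encoders with $m/n\to\delta$ satisfies $\liminf\frac1n\sum_id_i>(1-\delta)^2$.*

The proof is in Appendix B. There we also show that the state evolution curve of a Gaussian encoder with Bayesian approximate message passing (BAMP) lies strictly above the parabola, with or without the zeroing procedure of [1]. That scheme is thus suboptimal at each of $\delta=1/2,2/3,\dots$.

## III. Sample Allocation for Log-Concave Bands

### A. Water-Filling for Unrestricted Encoders

For $0<m<n$, choose the water level $\nu$ so that
$$\gamma_i=\min\{1,\nu/\sigma_i^2\},\qquad\sum_i\gamma_i=n-m,\tag{7}$$
and put $D_{\rm wf}(m)=\frac1n\sum_i\sigma_i^2\gamma_i^2$.

**Theorem 3.** *For independent log-concave components with any variances and any partition into bands,*
$$D_{\rm band}(2m)\le D_{\rm lin}(2m)\le D_{\rm wf}(m)\le D^*(m).\tag{8}$$
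*If the components are exponential and the numbers (7) can be grouped as in Theorem 2, then $D^*(m)=D_{\rm wf}(m)$.*

*Proof.* By the Kuhn–Tucker conditions, (7) minimizes $\sum\sigma_i^2\gamma_i^2$ over $\gamma\in[0,1]^n$ with $\sum\gamma_i\ge n-m$. By Theorem 1, the vector $(\sqrt{d_i}/\sigma_i)$ is feasible for every encoder. This proves the last inequality, and Theorem 2 gives the case of equality.

Next put $w_i=\min\{1,2(1-\gamma_i)\}$. Then $\gamma_i^2\ge1-w_i$, $w_i\in[0,1]$ and $\sum w_i\le2m$. So $\sum\sigma_i^2w_i$ is at most the sum of the $2m$ largest variances, which proves the middle inequality. The first is part of (2). ∎

### B. Bandwise Sampling

Consider exponential bands, each with a constant variance. If in every band $1/\gamma_i$ is an integer dividing the band length, the groups can be formed within bands. Bandwise sampling is then exactly optimal. In other cases an optimal encoder may have to mix the bands.

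**Corollary 1.** *Take two exponential bands $\mathbf x^{(1)},\mathbf x^{(2)}$ of length $N$, with variances 2 and 1. Then $D^*(N)=1/3$, and this is attained by*
$$\mathbf y=\sqrt2\,\mathbf x^{(1)}-\mathbf x^{(2)}.$$
*There is an $\eta>0$, independent of $N$, such that $D_{\rm band}(\lfloor(1+\eta)N\rfloor)\ge1/3+\eta$.*

*Proof.* Here (7) gives $\gamma=1/3$ in the first band and $\gamma=2/3$ in the second. Pairing one coefficient from each band proves the first claim.

Suppose the second claim fails. Then there are bandwise encoders whose sampling ratios converge to $\delta_1,\delta_2\in[0,1]$ with $\delta_1+\delta_2\le1$, and whose normalized band distortions satisfy $\limsup(2D_1+D_2)\le2/3$. Theorem 1 gives $\liminf D_j\ge(1-\delta_j)^2$. Moreover,
$$2(1-\delta_1)^2+(1-\delta_2)^2\ge2/3,$$
with equality only at $(\delta_1,\delta_2)=(2/3,1/3)$. Hence $\delta_2=1/3$ and $D_2\to4/9$, contradicting Proposition 1. ∎

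### C. Comparison to Linear Approximation

For their mixture model, Guo and Davies argued that CS improves on linear approximation only by a constant factor. For log-concave coefficients with power law variances, the best constant can be computed.

**Theorem 4.** *Let $\sigma_i^2=i^{-\beta}$ with $\beta>1$, and let $m\to\infty$ with $n/m\to\infty$. For independent log-concave components,*
$$\liminf\frac{D^*(m)}{D_{\rm lin}(m)}\ \ge\ 2\Big(\frac{\beta}{\beta+1}\Big)^{\beta}.\tag{9}$$
*For exponential components the ratio converges to the right side.*

The right side exceeds $2/e$, so the asymptotic gain is below $1.34$ dB for every $\beta$.

*Proof.* Write $\nu=N^{-\beta}$, so that $\gamma_i=\min\{1,(i/N)^\beta\}$. Comparing sums with integrals gives
$$m\sim\frac{\beta N}{\beta+1},\qquad nD_{\rm wf}(m)\sim\frac{2\beta N^{1-\beta}}{\beta^2-1},\qquad nD_{\rm lin}(m)\sim\frac{m^{1-\beta}}{\beta-1}.$$
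These relations and Theorem 3 prove (9).

For attainment we use a matching argument known from bin packing with decreasing size densities. Fix an integer $R$, and give each $i<N$ the label $l=\lfloor2^R\gamma_i\rfloor$. The frequency of label $l$ tends to
$$\pi_l=\big((l+1)/2^R\big)^{1/\beta}-\big(l/2^R\big)^{1/\beta},$$
which is nonincreasing in $l$. Set label 0 aside and take $M=2^R,2^{R-1},\dots,2$ in turn.

At stage $M$, apart from $o(N)$ discarded indices, the remaining labels lie in $\{1,\dots,M-1\}$ and have nonincreasing limiting frequencies, again written $\pi_l$. Pair each index of label $l>M/2$ with one of label $M-l$. Pair those of label $M/2$ among themselves. Join the pairs $2^R/M$ at a time, to obtain groups whose labels sum to $2^R$. The frequencies left over are $\pi_l-\pi_{M-l}$ for $l<M/2$. They are nonnegative and nonincreasing, so the process continues.

Apply Theorem 2 with the value $l/2^R$ for grouped indices, 0 for the other $i<N$, and 1 for $i\ge N$. The distortion is at most $D_{\rm wf}(m)$, and the number of rows is at most $m+2^{-R}N+o(N)$. To finish, run this construction with $\lfloor(1-\epsilon)m\rfloor$ in place of $m$ and with $R$ large, and let $\epsilon\to0$. ∎

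## IV. Sample Allocation for Gaussian Mixture Bands

### A. Thresholds in the Sparse Limit

The image model of [1] has a Gaussian scaling band and two-state Gaussian mixture detail bands. We study such bands as the activity rate $\lambda$ tends to 0. Let $r=r(\lambda)\to\infty$ slowly enough that
$$T=\frac{\log(1/\lambda)}{\log r}\to\infty .$$
Fix $\kappa_0\ge0$, $\kappa_1,\dots,\kappa_J>0$ and $0<a_1\le\dots\le a_J$. Put $K_j=\kappa_1+\dots+\kappa_j$, and let $k\ge1$ be a size parameter.

Band 0 has $n_0=\lfloor\kappa_0kT\rfloor$ standard Gaussian coefficients. Band $j\ge1$ has $n_j=\lfloor\kappa_jk/\lambda\rfloor$ coefficients
$$x_i=B_iG_i+s_jZ_i,\qquad s_j^2=\lambda r^{-2a_j}.$$
Here the $B_i$ are Bernoulli$(\lambda)$, the $G_i$ and $Z_i$ are standard Gaussian, and all are independent. Thus $r^{2a_j}$ is the ratio of sparse energy to background energy in band $j$.

Call an encoder *$\epsilon$-accurate* if its mean squared error in each band is at most $\epsilon$ times the expected energy of that band. Rescaling a band does not affect the number of rows needed for this.

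**Theorem 5.** *Put*
$$\mu^*=\max\Big\{\kappa_0,\ \frac{K_1}{a_1},\dots,\frac{K_J}{a_J}\Big\},\qquad\mu_{\rm band}=\kappa_0+\sum_{j=1}^J\frac{\kappa_j}{a_j}.$$

*(a) If $\mu>\mu^*$ and $\epsilon>0$, then for every sufficiently large fixed $k$ and all small $\lambda$ there is an $\epsilon$-accurate encoder with at most $\mu kT$ rows.*

*(b) If $\mu<\mu^*$, there is an $\epsilon>0$ such that, for all small $\lambda$ and all $k\ge1$, no such encoder exists.*

*Both statements hold for bandwise encoders with $\mu_{\rm band}$ in place of $\mu^*$.*

The proof is in Appendix C. Repeating the encoder of (a) on independent blocks extends it to arbitrarily long signals.

The two thresholds agree only if $\kappa_0=0$ and all the $a_j$ are equal. If $\kappa_0$ attains the maximum, the samples needed for the scaling band also carry all the detail bands, at no cost to leading order.

Now take $\kappa_0=1$ and $a_j=\kappa_j=q^j$ with $q$ large. There are $L=J+1$ bands, and
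$$\mu_{\rm band}=L,\qquad\mu^*\le q/(q-1).$$
Rescale the bands to equal energy. Theorem 5 then shows that, for every $C<L$, the ratio $D_{\rm band}(\lfloor Cm\rfloor)/D^*(m)$ is unbounded over such models. The factor $L$ in (2) is therefore sharp.

### B. Moderate Activity Rates

A large loss in samples requires heavy tails. The next bound uses the oracle behind the model based bound of [1], which reveals the hidden variances.

**Proposition 2.** *Let the $x_i$ be independent centered Gaussian scale mixtures, with hidden variances $v_i>0$ satisfying $\mathbb Ev_i^2\le C(\mathbb Ev_i)^2$. Then $D_{\rm lin}(\lceil Cm\rceil)\le D^*(m)$.*

*Proof.* Given all the $v_i$, the error variance of $x_i$ is $v_i(1-p_i)$. Here $p_i$ is the $i$th diagonal entry of the orthogonal projection onto the row space of $\Phi\operatorname{diag}(\sqrt{v_i})$, so $\sum p_i\le m$.

By (3), $p_i=v_i/(v_i+w_i)$ for some $w_i\in[0,\infty]$ independent of $v_i$. Thus $p_i/v_i$ is nonincreasing in $v_i$. Chebyshev's association inequality, applied to the size-biased law of $v_i$, gives
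$$\mathbb E[v_ip_i]\le\frac{\mathbb Ev_i^2}{\mathbb Ev_i}\,\mathbb Ep_i .$$
Hence $\sigma_i^2-d_i\le\sigma_i^2\min\{1,C\,\mathbb Ep_i\}$. We conclude as in Theorem 3. ∎

For a two-state mixture one may take $C=1/\lambda$. For the mixture statistics that [1] fits to the cameraman image, this gives $C<3.6$.

## V. Conclusion

Independent sources cannot in general be sampled separately without loss. For log-concave bands the loss in samples is at most a factor of two, and the exponential source gives exactly solvable models in which a loss occurs. For sparse Gaussian mixtures the factor can approach the number of bands.

We have not determined the best constant that can replace 2, nor the SD function of the exponential source between the points (6). Theorem 5 uses exhaustive decoding and concerns activity rates far below those fitted to natural images, so it does not predict a practical imaging gain.

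## Appendix A: Proof of Lemma 1

By shifting and scaling, assume $\mathbb EX=0$ and $\operatorname{Var}X=1$. Let $f=e^{-V}$ and $\ell$ be the densities of $X$ and $W$, with $a\le V''\le b$. Define
$$f_*(x)=\int_x^\infty sf(s)\,ds,\qquad\tau=f_*/f.$$
Then $f_*$ is a probability density, and $\tau$ is the Stein kernel of $X$. It satisfies
$$\mathbb E[X\varphi(X)]=\mathbb E[\tau(X)\varphi'(X)]\ \text{ for Lipschitz }\varphi,\qquad\tau'=\tau V'-x.\tag{10}$$
We have $f_*(x)=\operatorname{Cov}(X,1_{X>x})$ and $f(x)=\operatorname{Cov}(V'(X),1_{X>x})$. Since $V'(x)-ax$ and $bx-V'(x)$ are nondecreasing, it follows that $1/b\le\tau\le1/a$.

Put $g=f*\ell$ and $g_*=f_**\ell$, with distribution functions $F$ and $F_*$. Put $t(y)=\mathbb E[\tau(X)\mid Y=y]$. Then
$$g_*=tg,\qquad g_*'=-ug,\qquad1/b\le t\le1/a .$$
For $\varphi$ of at most linear growth, differentiation under the integral gives
$$\frac{d}{dy}\mathbb E[\varphi(X)\mid Y=y]=\operatorname{Cov}\big(\varphi(X),\psi_y(X)\mid Y=y\big),\tag{11}$$
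where $\psi_y(x)=(\log\ell)'(y-x)$ is strictly increasing in $x$. In particular $u'\ge0$. Exchanging $X$ and $W$ gives $1-u'\ge0$. This is Efron's monotonicity [13].

The main task is to prove that
$$\mathbb E\,\frac{1-u'(Y)}{t(Y)}\le1.\tag{12}$$

*Step 1: a differential inequality for $\tau$.* We show that
$$\tau'^2+x\tau'-\tau<0.\tag{13}$$
By (10), this is equivalent to $V'\tau'<1$. Fix $x$ with $\rho=V'(x)>0$, and define
$$h(s)=\begin{cases}1,&s\le x,\\ e^{V(s)-V(x)-\rho(s-x)},&s>x.\end{cases}$$
By strict convexity of $V$, the function $h$ is nondecreasing and not constant. Therefore
$$0<\mathbb E[Xh(X)]=-f_*(x)+f(x)\Big(\frac x\rho+\frac1{\rho^2}\Big).$$
This says that $\rho(\tau\rho-x)<1$, as required. The case $\rho<0$ follows by reflection, and the case $\rho=0$ is immediate.

*Step 2: single crossing.* For $c\ne0$ put
$$\chi_c(x)=\frac1c+x-c\tau(x),\qquad\bar\chi_c(y)=\mathbb E[\chi_c(X)\mid Y=y]=\frac1c+u(y)-ct(y).$$
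Suppose $\chi_c(x)=0$. Then $1/c$ is a root of $p^2+xp-\tau(x)$. The two roots have opposite signs, and by (13) $\tau'(x)$ lies strictly between them. So $\chi_c'(x)=1-c\tau'(x)>0$. Hence $\chi_c$ has at most one zero, and it passes there from negative to positive.

Now suppose $\bar\chi_c(y)=0$. Then $\chi_c$ must have a zero $x_0$, and (11) gives
$$u'(y)-ct'(y)=\mathbb E\big[\chi_c(X)\,(\psi_y(X)-\psi_y(x_0))\mid Y=y\big]>0.\tag{14}$$
Thus $\bar\chi_c$ also has at most one zero, and it passes there from negative to positive.

*Step 3: a pointwise bound.* Put $\theta=(F-F_*)/g_*$. Fix $y$, and let $c_-<0<c_+$ be the roots of $1+cu(y)-c^2t(y)$. We claim that
$$c_-\le\theta(y)\le c_+.\tag{15}$$
Take $c=c_+$. By Step 2, the function $c\bar\chi_cg=g-cg_*'-c^2g_*$ is negative to the left of $y$ and positive to the right. Integrating over the two half-lines gives, at the point $y$,
$$F-c^2F_*\le cg_*,\qquad c^2(1-F_*)-(1-F)\le cg_* .$$
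If $c\le1$, the first inequality implies $F-F_*\le cg_*$. If $c\ge1$, the second does. So $\theta(y)\le c_+$, and reflection gives $\theta(y)\ge c_-$.

By (14), the affine function $c\mapsto u'(y)-ct'(y)$ is positive at both $c_-$ and $c_+$. Together with (15), this gives
$$\theta t'\le u'\quad\text{everywhere}.\tag{16}$$

*Step 4: integration.* Since $\theta g=(F-F_*)/t$, inequality (16) yields
$$(\theta g)'=\frac gt-g-\frac{g\,\theta t'}t\ \ge\ \frac{g\,(1-u')}t-g .$$
The function $u$ is Lipschitz and $t$ is bounded below, so (15) shows that $\theta$ grows at most linearly. The density $g$ has Gaussian decay, so $\theta g\to0$ at $\pm\infty$. Integrating over $\mathbb R$ proves (12).

Finally, orthogonality and (10), applied for fixed $W$, give
$$\mathbb E(X-u(Y))^2=\mathbb E[X(X-u(Y))]=\mathbb E[t(Y)(1-u'(Y))].$$
By Cauchy–Schwarz and (12),
$$\gamma^2\le\mathbb E[t(1-u')]\;\mathbb E\Big[\frac{1-u'}t\Big]\le\mathbb E(X-u(Y))^2 .\qquad∎$$

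## Appendix B: Proof of Proposition 1

We first identify the noise for which the scalar inequality is nearly tight.

**Lemma 2.** *Let $X$ be standard exponential, and let $W$ be independent of $X$ with a log-concave density $\ell$. In the notation of Lemma 1,*
$$\gamma=\mathbb E\,u(W),\qquad\mathbb E(X-u(Y))^2=\mathbb E\,u(W)^2.\tag{17}$$
*If $0<c<1$ and a sequence of such noises satisfies $\mathbb E(u_k(W_k)-c)^2\to0$, then $\liminf\operatorname{Var}W_k\ge c^2/(1-c)^2$.*

*Proof.* Let $f$ be the exponential density, $g=f*\ell$ and $g_2=f*g$. Then $g'=\ell-g$ and $g_2'=g-g_2$. On $\{g>0\}$ we have $u=g_2/g$, and so
$$1-u'=u\ell/g\quad\text{a.e.}\tag{18}$$
Also $u(y)=\int_0^\infty e^{-s}g(y-s)/g(y)\,ds$ is nondecreasing, because $g$ is log-concave. Thus $0\le u'\le1$.

Integrating (18) against $g$ gives the first identity in (17). For the second, use $\mathbb E[(X-1)\varphi(X)]=\mathbb E[X\varphi'(X)]$ to get
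$$\mathbb E(X-u(Y))^2=\mathbb E[X(1-u'(Y))]=\mathbb E[u(Y)(1-u'(Y))]=\int u^2\ell .$$

For the last claim, center the $W_k$ and pass to a subsequence with $\operatorname{Var}W_k\to w<\infty$. The mean squared error tends to $c^2$ and is at most $\operatorname{Var}W_k$, so $w>0$. Centered log-concave densities with variances in a compact subset of $(0,\infty)$ share an exponentially decaying bound, and a subsequence converges a.e. to a log-concave density. Call the limit $\ell$. It has variance $w$, and $u_k\to u$ on $\{g>0\}$.

By Fatou's lemma, $u=c$ on the interior $I$ of the support of $\ell$. On $I$, equation (18) gives $\ell=g/c$, and hence $g'=g(1-c)/c$. So both $g$ and $\ell$ are positive multiples of $e^{y(1-c)/c}$ there. The interval $I$ has no finite left endpoint, since $g$ would vanish at one. Thus $\ell$ is a reflected exponential density, and $w=c^2/(1-c)^2$. ∎

*Proof of Proposition 1.* Put $c=1-\delta$, and suppose that $\frac1n\sum d_i\to c^2$ along a subsequence. Replacing redundant rows by independent ones cannot increase the distortion. By Theorem 1 we may therefore assume $\operatorname{rank}\Phi=m$.

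As a function of $\Phi\mathbf x$, the estimate $\hat x_i$ is the ratio of the densities obtained by pushing forward $x_ie^{-\sum x_j}$ and $e^{-\sum x_j}$ from the orthant. Both densities are log-concave, so $\hat{\mathbf x}$ is locally Lipschitz on the open orthant. The trace argument then applies almost everywhere, and (5) holds.

Choose $i$ uniformly at random. If $i$ is partially observed, let $\xi=u_U(W)$. Let $\xi=1$ if $i$ is unobserved, and $\xi=0$ if it is determined. By (17) and (5),
$$\mathbb E(\xi-c)^2=\frac1n\sum_id_i-2c\Big(1-\frac mn\Big)+c^2\to0 .$$
Thus $i$ is partially observed with probability tending to 1, and $\mathbb E[(\xi-c)^2\mid i,U]\to0$ in probability. Lemma 2 implies that, for every $\epsilon>0$,
$$\Pr\big\{\operatorname{Var}(W\mid i,U)\ge c^2/\delta^2-\epsilon\big\}\to1.\tag{19}$$

Let $P$ be the orthogonal projection onto the row space of $\Phi$. The best affine estimator of $x_i$ has mean squared error $1-P_{ii}$. For a partially observed index, (3) shows that this error also equals $w_i/(1+w_i)$. Here $w_i$ is the residual variance of the affine regression of $W$ on $U$, so $w_i\ge\mathbb E\operatorname{Var}(W\mid U)$. By Jensen's inequality,
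$$P_{ii}=\frac1{1+w_i}\le\mathbb E\,\frac1{1+\operatorname{Var}(W\mid U)} .$$
Average over $i$, and use $\operatorname{tr}P=m$ and (19). This gives $\delta\le\delta^2/(\delta^2+c^2)$, which is equivalent to $c\le\delta$. It contradicts $\delta<1/2$. ∎

We also verify the remark on BAMP. A fixed point $D>0$ of state evolution [1] is the error of estimating $X$ in Gaussian noise $W$ of variance $D/\delta$. For this noise, $u'=\operatorname{Var}(X\mid Y)/\operatorname{Var}W>0$, so $\gamma=1-\delta$. By (17),
$$D=(1-\delta)^2+\operatorname{Var}u(W)>(1-\delta)^2 .$$
Zeroing forms chords, which also lie strictly above the parabola for $0<\delta<1$.

## Appendix C: Proof of Theorem 5

The bandwise statements follow by applying (a) and (b) to each band alone. So it suffices to treat unrestricted encoders.

*Converse.* Suppose an encoder with $m\le\mu kT$ rows is $\epsilon$-accurate, with $\epsilon$ small. If $\kappa_0>0$, reveal every band except band 0. The relative error in band 0 is still at least $1-m/n_0$. Hence $\mu\ge(1-\epsilon-o(1))\kappa_0$.

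Next fix $j\ge1$, and reveal band 0 and the bands above $j$. What remains of the observation is $\Phi'(\mathbf x'+\mathbf z)$, where $\mathbf x'=(B_iG_i)$ and $\mathbf z$ is the Gaussian background of bands $1,\dots,j$. Its covariance is at most $1+r^{2a_j}$ times that of $\Phi'\mathbf z$. The Gaussian maximum entropy bound gives, for the states $\mathbf B$ of these bands,
$$I\big(\mathbf B;\Phi'(\mathbf x'+\mathbf z)\big)\le\frac m2\log(1+r^{2a_j})\le(\mu a_j+o(1))\,k\log\frac1\lambda.\tag{20}$$

For small $\lambda$, the average of $\mathbb E(\hat x_i-B_iG_i)^2$ over each band is at most $3\epsilon\lambda$. Estimate $B_i$ by $1\{|\hat x_i|>\epsilon^{1/3}\}$. An error requires either $|\hat x_i-B_iG_i|\ge\epsilon^{1/3}$, or $B_i=1$ and $|G_i|\le2\epsilon^{1/3}$. The average error probability is therefore at most $5\epsilon^{1/3}\lambda$.

By Fano's inequality and concavity of the binary entropy $H$, the left side of (20) is at least
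$$(n_1+\dots+n_j)\big[H(\lambda)-H(5\epsilon^{1/3}\lambda)\big]=\big(1-5\epsilon^{1/3}-o(1)\big)K_jk\log\frac1\lambda .$$
All the $o(1)$ terms are uniform in $k\ge1$. Taking $\epsilon$ small proves (b).

*Achievability.* Choose $0<\eta<a_1/2$ such that
$$\mu(a_j-2\eta)>K_j+2\eta K_J\qquad(1\le j\le J).\tag{21}$$
Let $S_j$ be the set of active indices in band $j$, and let $S=\bigcup_jS_j$. Let $\mathcal E_j=\mathbb E\|\mathbf x^{(j)}\|^2$. Given $\epsilon'>0$, fix $k$ so large that, for small $\lambda$, the following event $\Omega$ has probability at least $1-\epsilon'$:
$$\big||S_j|-\kappa_jk\big|\le\eta\kappa_jk\ \ (j\ge1),\qquad\|\mathbf x^{(j)}\|^2\le4\mathcal E_j\ \ (j\ge0).$$
From now on $k$ is fixed and $\lambda\to0$.

Put $m=\lfloor\mu kT\rfloor\ge n_0$. Let $A=[A_1,\dots,A_J]$ have $m$ rows and i.i.d. standard Gaussian entries. Let $\tilde{\mathbf x}^{(0)}$ be band 0 padded with zeros to length $m$. We measure
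$$\mathbf y=r^\eta\tilde{\mathbf x}^{(0)}+\sum_{j\ge1}r^{a_j}A_j\mathbf x^{(j)}=A_S\mathbf v+\mathbf w .$$
Here $v_i=r^{a_j}G_i$ for $i\in S_j$, and $\mathbf w=r^\eta\tilde{\mathbf x}^{(0)}+\mathbf w'$ with $\mathbb E\|\mathbf w'\|^2=O(m)$. With probability tending to 1,
$$\|\mathbf w\|\le2r^\eta\sqrt m\qquad\text{and}\qquad|G_i|\ge r^{-\eta}\ \text{ for all }i\in S.\tag{22}$$

Call a set $S'$ *admissible* if it has at most $(1+\eta)\kappa_jk$ indices in each band $j\ge1$. The decoder picks an admissible set of least cardinality whose column span is within $2r^\eta\sqrt m$ of $\mathbf y$. It outputs zero if there is none. On $\Omega$ and (22), the set $S$ qualifies, and every qualifying $S'$ satisfies
$$\operatorname{dist}(A_S\mathbf v,\operatorname{span}A_{S'})\le4r^\eta\sqrt m.\tag{23}$$

Condition on source variables satisfying $\Omega$ and the second part of (22). For an admissible $S'\not\supseteq S$, let $j$ be the largest index with $S_j\not\subseteq S'$. The squared distance in (23) is distributed as $\|\mathbf v_{S\setminus S'}\|^2\chi^2_{m-|S'|}$, and $\|\mathbf v_{S\setminus S'}\|\ge r^{a_j-\eta}$. We have $|S'|=O(1)$ and $\Pr\{\chi^2_d\le zd\}\le(ez)^{d/2}$. So (23) has probability at most
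$$r^{-(a_j-2\eta-o(1))m}=\lambda^{\mu k(a_j-2\eta)-o(1)} .$$
In each band $l>j$, such a set contains $S_l$ and at most $2\eta\kappa_lk$ further indices. There are therefore $O(\lambda^{-k(K_j+2\eta K_J)})$ such sets. By (21) and the union bound, with probability tending to 1 none of them satisfies (23). Every qualifying set then contains $S$, and the decoder picks $S$ itself.

With probability tending to 1, the least singular value of $A_S$ is at least $\sqrt m/2$. Least squares then recovers each active $G_i$ to within $4r^{\eta-a_1}=o(1)$. The background energy of each sparse band also tends to 0.

For band 0, let $\Pi$ be the projection onto the orthogonal complement of $\operatorname{span}A_S$. Then
$$r^{-\eta}\Pi\mathbf y-\tilde{\mathbf x}^{(0)}=r^{-\eta}\Pi\mathbf w'-(I-\Pi)\tilde{\mathbf x}^{(0)} .$$
The two terms have expected squared norms $o(m)$ and $O(1)$. When $\kappa_0>0$, both are $o(n_0)$.

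On $\Omega$, the relative error in every band thus tends to 0 in probability. Project the estimate of band $j$ onto the ball of radius $2\sqrt{\mathcal E_j}$. This does not increase the error on $\Omega$, and it makes the relative error bounded there. Since $\mathbb E\|\mathbf x^{(j)}\|^4=O(\mathcal E_j^2)$ uniformly in $k\ge1$, the complement of $\Omega$ contributes $O(\sqrt{\epsilon'})$ to the relative mean squared error.

Averaged over $A$, the sum of the relative errors of the bands is therefore $O(\sqrt{\epsilon'})+o(1)$. Some realization of $A$ does at least as well, which proves (a). ∎
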